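# Universal Matrix Completion by Alternating Least Squares Takes $\Theta(\kappa n^{3/2})$ Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhojanapalli and Jain proposed to complete every suitably incoherent low-rank $n\times n$ matrix from one fixed set of entries, the edges of an expander. They asked how alternating minimization behaves in this setting. We answer the question for the plain method, alternating least squares (ALS) started from the top singular vectors of the observed matrix. For bounded rank and coherence, and condition number $\kappa$ between a large constant and $\sqrt n$, the threshold is $\Theta(\kappa n^{3/2})$ entries. Above it, ALS converges linearly on every expander with near-optimal spectral gap. Below it, we construct a rank-two matrix on which the iterates tend to infinity, although the matrix is almost perfectly incoherent and the initialization is accurate. The construction works on every such expander of degree at least $\exp(O(\sqrt{\log n}))$, and also on Ramanujan graphs of large constant degree. For bounded $\kappa$, by contrast, $O(n)$ entries are known to suffice when the iterates are clipped.

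## 1 Introduction

We study alternating least squares as a method for *universal* matrix completion. A set $\Omega$ of positions is fixed once, and every matrix $M$ in a given class must be recovered from its entries on $\Omega$. In particular, $M$ may depend on $\Omega$.

Bhojanapalli and Jain [1] take $\Omega$ to be the edge set of a $d$-regular bipartite expander. They prove that a truncated singular value decomposition of the rescaled observations approximates every incoherent matrix once $d$ exceeds a bound independent of $n$. They suggest this approximation as a starting point for ALS, and leave the analysis of that method open.

There are two reasons to expect a small degree to suffice. Li, Liang and Risteski [11] show that it does if large rows of the iterates are clipped in every round. For random samples independent of $M$, such safeguards are known to be unnecessary for gradient descent [12].

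We show that plain ALS needs degree of order $\kappa\sqrt n$. For rank two and bounded condition number, omitting the clipping step therefore raises the number of entries from $O(n)$ to $\Theta(n^{3/2})$. In our examples the iterates diverge, and each of them is at least as far from $M$ as the zero matrix is.

The construction has two parts. First, a fixed point argument produces a matrix whose spectral initializer is accurate overall but nearly singular on the observed positions of one column. The first step of ALS gives that column a huge coefficient of the wrong sign. Second, a potential function shows that this coefficient tends to infinity. A short contraction argument gives the matching upper bound.

**Notation:** The letter $i$ indexes rows of $M$ and $j$ indexes columns. For a matrix $U$, we write $u_i$ for its $i$-th row as a column vector, and $U_N$ for the submatrix with rows in $N$. Its pseudoinverse is $U^+$, and $P_U^\perp=I-UU^+$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The entrywise product is $\circ$, the all-ones vector is $\mathbf 1$, and $e_1,e_2,\dots$ are the standard basis vectors.

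**Paper Organization:** Section 2 reviews earlier work, and Section 3 defines the model and the algorithm. Section 4 states the results and proves the upper bound. Section 5 discusses the assumptions and the cause of divergence. Section 6 proves the lower bound. The lemmas are proved in the appendices.

## 2 Related work

**Alternating minimization:** Jain, Netrapalli and Sanghavi [10] and Hardt [9] analyze variants of ALS that use fresh random samples in each round. Our Lemma 4.3 follows their treatment of a least squares step as a perturbed power iteration. Gamarnik and Misra [5] analyze plain alternating minimization for positive rank-one matrices on bounded-degree graphs. Ma, Wang, Chi and Chen [12] show that, under random sampling, gradient descent keeps its iterates incoherent without regularization.

**Universality:** The closest positive result is that of Li, Liang and Risteski [11]. Under assumptions that include those of Section 3, their clipped method converges at a degree depending only on the rank, coherence and condition number. Xu, Li and Lin [14] analyze projected gradient methods on Ramanujan graphs. The paper [1] also states an exact recovery theorem for nuclear norm minimization, in whose proof Burnwal and Vidyasagar [2] found a gap. We use only the approximation argument of [1], which is unaffected.

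**Negative results:** Least squares with missing entries can have an unattained infimum [6], and singular subspaces can act as barriers to local search [4]. Our trap is of this kind. The new point is that the standard initialization can be made to land in it, on a prescribed expander and up to the optimal degree. Cai, Lu and You [3] show that under random sampling the spectral estimator can need order $\mu\kappa^2r$ entries per row to be accurate. For bounded parameters that requirement does not grow with $n$, and our initializer is accurate. We know of no earlier lower bound on the degree that is polynomial in $n$ in this setting.

## 3 Problem Definition & Assumptions

Let $M\in\mathbb R^{n\times n}$ have rank $r$. Its condition number is $\sigma_1(M)/\sigma_r(M)$. Let $G\in\{0,1\}^{n\times n}$ be the indicator of $\Omega$, viewed as a bipartite graph, and let $P_\Omega(M)=G\circ M$. We write $N(i)$ for the columns observed in row $i$, and $N(j)$ for the rows observed in column $j$.

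**Assumptions on $G$:** As in [1], for a constant $C\ge1$:

- **G1** Every row and column of $G$ sums to $d$.
- **G2** $\sigma_2(G)\le C\sqrt d$.

Put $D=G/d-\mathbf 1\mathbf 1^T/n$ and $\lambda=C/\sqrt d$. For every matrix $Z$ with $n$ rows,
$$\|DZ\|_F\le\lambda\|Z\|_F,\qquad \|D^TZ\|_F\le\lambda\|Z\|_F.\tag{1}$$

The graph is a *lift of $K_{d,d}$* if its rows and its columns each split into $d$ classes so that every vertex has exactly one neighbor in each opposite class.

**Incoherence assumptions:** Let $U,V\in\mathbb R^{n\times r}$ be the singular vectors of $M$, scaled so that $U^TU=V^TV=nI$. Define
$$A_i=\frac1d\sum_{j\in N(i)}v_jv_j^T,\qquad B_j=\frac1d\sum_{i\in N(j)}u_iu_i^T .\tag{2}$$

- **A1** $\|u_i\|^2\le\mu r$ and $\|v_j\|^2\le\mu r$ for all $i,j$.
- **A2′** $\|A_i-I\|\le\delta$ and $\|B_j-I\|\le\delta$ for all $i,j$.

Assumption A2 of [1] imposes the second condition on all sets of size $d$. Section 5 explains why we restrict it to neighborhoods.

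**The algorithm:** Let $L(X,Y)=\|P_\Omega(XY^T-M)\|_F^2$. Let $X_0$ consist of the top $r$ left singular vectors of $P_\Omega(M)$. For $t\ge1$, ALS computes
$$Y_t=\arg\min_Y L(X_{t-1},Y),\qquad X_t=\arg\min_X L(X,Y_t),\qquad M_t=X_tY_t^T .$$
Each step splits into $n$ least squares problems, and we take their minimum-norm solutions. A step is *well posed* if each problem has a unique solution or has all-zero data. In a well-posed step, replacing $X$ by $XT$ with $T$ invertible replaces $Y$ by $YT^{-T}$. We may therefore change bases between steps, for instance by orthonormalizing, without changing $M_t$.

In the proofs we call a factorization $M=U\Sigma V^T$ *admissible* if:

- $\Sigma$ is diagonal with entries in $[1,\kappa]$;
- the rows of $U$ and $V$ have norm at most $\nu$, where $\nu\ge1$;
- the matrices (2) are within $1/6$ of $I$.

The matrices $\bar A=V^TV/n$ and $\bar B=U^TU/n$ are the averages of the matrices (2), so they too are within $1/6$ of $I$.

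## 4 Main Results

### 4.1 Convergence

**Theorem 4.1.** *Let $G$ satisfy G1 and G2. Let $M$ have rank $r$ and condition number at most $\kappa$, and satisfy A1 and A2′ with $\delta\le1/6$. If*
$$d\ge80\,C\mu^{3/2}r^2\,\kappa\sqrt n,$$
*then every step of ALS is well posed and $\|M_t-M\|_F\le4^{-t}\sigma_r(M)$.*

We use two lemmas, which also enter the lower bound.

**Lemma 4.2 (initialization).** *Let $M=U\Sigma V^T$ be admissible. Put $E=D\circ M$, and suppose $\theta:=\kappa\nu^2\lambda\le1/20$. Then $\|E\|\le\theta$, and the $r$-th singular value of $P_\Omega(M)$ exceeds the next one.*

*The top left and right singular subspaces make principal angles of sine at most $4\theta/3$ with the column spaces of $U$ and $V$. They have unique bases $U+F$ and $V+H$ with $U^TF=V^TH=0$. These bases have norm at most $1.1\sqrt n$, and*
$$F=P_U^\perp E(V+H)T_1,\qquad H=P_V^\perp E^T(U+F)T_2,\qquad\|T_1\|,\|T_2\|\le2.\tag{3}$$
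*Another basis of the left subspace is*
$$U\Sigma+E(V+H)\bar A^{-1}.\tag{4}$$

**Lemma 4.3 (one step).** *Let $M=U\Sigma V^T$ be admissible, let $X=U\Sigma+\Xi$, and let $Y$ minimize $L(X,\cdot)$. Put*
$$m_j=\frac{\|\Xi_{N(j)}\|_F^2}d,\qquad\bar m=\frac{\|\Xi\|_F^2}n,\qquad Q=U^+\Xi,\qquad\Psi=Y(\Sigma+Q)^T-V\Sigma .$$
*Suppose $\bar m\le1/400$, and $m_j\le1/400$ for all $j$ in a set $J$. Then $\|Q\|_F\le1.1\sqrt{\bar m}$, and:*

1. *For $j\in J$, $X_{N(j)}^TX_{N(j)}\succeq\frac d2I$ and $\|\psi_j\|\le2\nu(\sqrt{m_j}+\sqrt{\bar m})$.*
2. $\|\Psi_J\|_F\le8\nu\big[(\nu\lambda+\sqrt{\bar m})\|\Xi\|_F+(\sum_{j\in J}m_j^2)^{1/2}\big]$.
3. $\|XY^T-M\|_F\le1.2\sqrt n\,(\|\Xi\|_F+\|\Psi\|_F)$.

Since $\sum_jm_j=\|\Xi\|_F^2$, we always have
$$\Big(\sum_{j\in J}m_j^2\Big)^{1/2}\le\|\Xi\|_F\max_{j\in J}\sqrt{m_j}.\tag{5}$$

*Proof of Theorem 4.1.* Scale $M$ so that $\sigma_r(M)=n$. Its singular value decomposition is then admissible, with $\nu^2=\mu r$ and $\bar A=I$. The hypothesis on $d$ gives $\theta\le\sqrt d/(80\nu\sqrt{nr})\le1/80$. By (4), the initial subspace has a basis $U\Sigma+\Xi$ with
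$$\|\Xi\|_F\le1.1\,\theta\sqrt{nr}\le\frac{\sqrt d}{64\nu}.$$
Whenever $\|\Xi\|_F\le\sqrt d/(64\nu)$, all $m_j$ and $\bar m$ are at most $(64\nu)^{-2}$. Lemma 4.3 and (5) then give
$$\|\Psi\|_F\le(8\nu^2\lambda+\tfrac14)\|\Xi\|_F\le\tfrac12\|\Xi\|_F .$$
The new subspace has basis $V\Sigma+\Psi$, so the argument repeats with rows and columns exchanged. The error halves at every step, and part 3 of the lemma gives the stated bound. ∎

### 4.2 Divergence

**Theorem 4.4.** *For every $C\ge1$ and $\delta>0$ there is a constant $K$ with the following property. Let $G$ satisfy G1 and G2 with $K\le d\le n/K$. Suppose that $d\ge\exp(K\sqrt{\log n})$, or that $G$ is a lift of $K_{d,d}$. Then there is a rank-two matrix $M$ such that:*

1. *$M$ satisfies A1 with $\mu=1+\delta$ and A2′ with parameter $\delta$. Its condition number is at most $K(1+d/\sqrt n)$.*
2. *The principal angles between the column spaces of $X_0$ and $M$ have sine at most $\delta$.*
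3. *Every step of ALS is well posed, $\|M_t-M\|\ge\|M\|$ for all $t\ge1$, and $\|M_t\|\to\infty$.*

Together the two theorems determine the sample complexity.

**Corollary 4.5.** *Fix $C\ge1$, $r\ge2$, $\mu>1$ and $0<\delta\le1/6$. There are constants $K,K'$ such that the following holds for $2K\le\kappa\le\sqrt n$. Let $G$ satisfy G1 and G2 with $d\ge K$, and suppose that $d\ge\exp(K\sqrt{\log n})$ or that $G$ is a lift of $K_{d,d}$. Consider the matrices of rank at most $r$ and condition number at most $\kappa$ that satisfy A1 and A2′, and run ALS with the true rank.*

- *If $|\Omega|\ge K'\kappa n^{3/2}$, then ALS recovers all of them.*
- *If $|\Omega|\le\kappa n^{3/2}/(2K)$, then ALS diverges on one of them.*

*Proof.* The first statement is Theorem 4.1. In the second, $d\le n/K$ and $K(1+d/\sqrt n)\le\kappa$. Apply Theorem 4.4 with $\min(\delta,\mu-1)$ in place of $\delta$. ∎

Marcus, Spielman and Srivastava [13] obtain bipartite Ramanujan graphs as iterated lifts of $K_{d,d}$. Hall, Puder and Sawin [8] show that every bipartite Ramanujan graph has a Ramanujan $k$-fold lift for every $k$. These graphs satisfy G2 with $C=2$, so divergence also occurs at constant degree.

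**Corollary 4.6.** *For every $\delta>0$ there is a $K$ with the following property. Let $d\ge K$, and let $n\ge d^2$ be a multiple of $d$. Then on some $d$-regular Ramanujan graph, ALS diverges on a rank-two matrix of condition number at most $2K$ that satisfies A1 with $\mu=1+\delta$ and A2′.*

## 5 Discussion

The proofs in [1] apply A2 only to neighborhoods, and the neighborhood form is the one adopted in [11]. The form with all sets of size $d$ cannot hold on sparse graphs beyond rank one.

**Claim 5.1.** *Let $r\ge2$ and $U^TU=nI$. If $\|\frac1d\sum_{i\in S}u_iu_i^T-I\|\le1/6$ for every set $S$ of size $d$, then $d>n/4$.*

We next give the intuition behind Theorem 4.4. Consider $M=\kappa\mathbf 1\mathbf 1^T+sw^T$, where $s$ and $w$ are close to balanced sign vectors. The second initial vector is roughly $P_\Omega(M)w/d$, and its $i$-th entry is about
$$s_i+\kappa\cdot\frac1d\sum_{j\in N(i)}w_j .$$
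An imbalance of order $1/\kappa$ on $N(i)$ is allowed by A2′, and it can cancel $s_i$. To cancel $s$ on a whole neighborhood we need $d$ such rows. By (1), the number of such rows is at most of order $\kappa^2n/d$. The two counts agree when $d$ is of order $\kappa\sqrt n$.

Near-cancellation produces a huge coefficient. To see why it persists, take the all-ones matrix and suppose that every column coefficient equals $1$, except for one that equals $y$. A round of ALS replaces $y$ by $(y^2+d-1)/(y+d-1)$, which is about $y-(d-1)$ when $|y|\gg d$. Thus a large negative coefficient grows. The proof must also control all the other coefficients, which keep moving.

## 6 Proof of Theorem 4.4

Fix $\epsilon>0$ small in terms of $C$ and $\delta$. Constants in $O(\cdot)$ depend only on $C$, and those in $O_\epsilon(\cdot)$ may also depend on $\epsilon$. A quantity is $o(1)$ if, for fixed $\epsilon$, it tends to zero as $K\to\infty$, uniformly over the graphs in the theorem.

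For a constant $\Lambda=\Lambda(C,\epsilon)\ge1/\epsilon$ chosen in Appendix C, set $\nu=2$ and
$$\kappa=\Lambda\Big(1+\frac d{\sqrt n}\Big),\qquad\Sigma=\operatorname{diag}(\kappa,1),\qquad\theta=4\kappa\lambda=4C\Lambda\Big(\frac1{\sqrt d}+\sqrt{\frac dn}\Big),\qquad\eta=\theta^{1/5}.$$
Then $\theta=o(1)$, and both $\lambda$ and $\sqrt{d/n}$ are at most $\theta$. We distinguish two cases.

- **Case I:** $d\ge\sqrt n$, or $G$ is a lift of $K_{d,d}$.
- **Case II:** otherwise. Here $\kappa\le2\Lambda$, $\theta=O_\epsilon(d^{-1/2})$, and $\log n/\log d=o(\log d)$.

The first lemma constructs the matrix.

**Lemma 6.1.** *There are an admissible factorization $M=U\Sigma V^T$, a column $*$ with neighborhood $S$, and a set $J$ of columns not containing $*$, such that:*

*(a) All rows of $U$ and $V$ have squared norm at most $2+O(\epsilon)$, and all $A_i$ and $B_j$ equal $I+O(\epsilon)$.*

*(b) $v_*=e_2$, and $v_j=0$ for all other $j\notin J$. For $j\in J$, $|N(j)\cap S|\le\eta^2d$.*

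*(c) The initial basis (4) is $X=U\Sigma+\Xi$, where $\|\Xi\|_F=O(\theta\sqrt n)$ and $\|\Xi_{N(j)}\|_F\le\eta\sqrt d$ for $j\in J$. In Case I, also $\|\Xi\|_F=O_\epsilon(\sqrt d)$.*

*(d) $X_S$ has rank two, and $X_Se_2=-\frac1nU_Se_2$.*

Fix this matrix. Its column $*$ is $Ue_2$. Its other columns outside $J$ are zero, so ALS always gives them zero coefficients. By (a), $\|V_J^+\|\le\sqrt{2/n}$.

**Normal bases:** Call $Y\in\mathbb R^{n\times2}$ *normal* if $y_*\neq0$ and $Y$ agrees with $V+\Delta$ outside row $*$, where $\Delta$ vanishes outside $J$ and $V^T\Delta=0$. For a normal $Y$ define
$$\ell=\max_i\frac{\|(\Delta\Sigma)_{N(i)}\|_F}{\sqrt d},\qquad g=\frac{\|\Delta\Sigma\|_F}{\sqrt d},\qquad f=\min_XL(X,Y).$$
Also write $y_*=-a/\tau$, with $\|a\|=1$ and $\tau>0$. Thus $\ell$ and $g$ are the local and global errors away from column $*$. Clearly $\ell\le g$, and averaging over $i$ gives $g^2d/n\le\ell^2$.

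Suppose $\tilde Y_J=V_J\Sigma+\Psi_J$, where the rows of $\Psi_J$ have norm at most $x=O(\epsilon)$. Suppose also that $\tilde y_*\ne0$ and that the remaining rows of $\tilde Y$ vanish. Put $Q'=V_J^+\Psi_J$, so that $\|Q'\|=O(x)$. The unique normal basis of the column space is $\tilde Y(\Sigma+Q')^{-1}$. It has $\Delta_J\Sigma=(\Psi_J-V_JQ')(I+\Sigma^{-1}Q')^{-1}$, and hence
$$\ell=O(x),\qquad g=O\big(\|\Psi_J\|_F/\sqrt d\big),\qquad\Sigma y_*=(I+Q'^T\Sigma^{-1})^{-1}\tilde y_* .\tag{6}$$

The second lemma describes a full round $Y\to X\to Y'$.

**Lemma 6.2.** *Let $Y$ be normal, with $\ell\le\epsilon$ and $\tau\le\epsilon/d$. Then*
$$f=d^2\big[(1+O(\epsilon))\|\Sigma a\|^2+O(g^2)\big].\tag{7}$$
*Suppose in addition that $\|\Sigma a\|\le2$ and $\langle a,e_2\rangle>0$. Then both steps are well posed, $\|XY^T\|\ge\sqrt n/(2\tau)$, and the column space of $Y'$ has a normal basis. Its parameters satisfy $f'\le f$ and*
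$$\ell'=O(\ell+\eta),\qquad g'=O\big((\ell+\eta)g+\eta\big),\tag{8}$$
$$\tau'\le\tau\,\frac{1+\omega}{1+d\tau/2},\qquad\|a'-a\|=O(\omega+\tau),\tag{9}$$
*where $\omega:=2\sqrt{(f-f')/(nd)}=O(\ell+\eta)$.*

*Proof of Theorem 4.4.* By Lemma 6.1(a), $\bar A$ and $\bar B$ equal $I+O(\epsilon)$. Passing to the orthogonal bases $U\bar B^{-1/2}$ and $V\bar A^{-1/2}$ gives A1 with $\mu=1+O(\epsilon)$ and A2′ with parameter $O(\epsilon)$. The condition number is at most $2\kappa$. This proves statement 1, and Lemma 4.2 gives statement 2.

For statement 3, a subscript $t$ refers to the normal basis of $Y_t$.

**The first step.** Use the basis $X$ of Lemma 6.1. By (d), column $*$ is fitted exactly, with the unique coefficient $-ne_2$. By (c), Lemma 4.3 applies on $J$, with $\|Q\|=O(\theta)$. The step is therefore well posed.

In the basis $\tilde Y=Y(\Sigma+Q)^T$ we have $\tilde y_*=-n(e_2+o(1))$. The rows of $\Psi_J$ have norm $O(\eta)$, and $\|\Psi_J\|_F=O(\eta\|\Xi\|_F)$ by (5). Now (6) gives
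$$\ell_1=O(\eta),\qquad\Sigma a_1=e_2+o(1),\qquad\tau_1=(1+o(1))/n .$$
In Case I it also gives $g_1=o(1)$. In Case II we have $g_1\le\ell_1\sqrt{n/d}\le\sqrt n$.

**Reaching small global error.** We claim that at some time $t_0$,
$$g_{t_0}=o(1),\qquad\Sigma a_{t_0}=e_2+o(1),\qquad\tau_t\le2/n\quad\text{for }t\le t_0.\tag{10}$$
In Case I take $t_0=1$. In Case II take $t_0=1+\lceil12\log n/\log d\rceil=o(\log d)$.

As long as Lemma 6.2 applies, (8) shows that $\ell_t+\eta$ grows by a bounded factor per round. Up to time $t_0$ it is therefore at most $d^{-1/10+o(1)}$, and the sum of the $\omega_t$ is $o(1)$. By (9), $\tau_t\le(1+o(1))\tau_1$ and $\|a_t-a_1\|=o(1)$. Since $\kappa$ is bounded in this case, $\Sigma a_t=e_2+o(1)$. By induction, the hypotheses of the lemma hold up to time $t_0$. Finally, (8) gives $g_{t+1}\le d^{-1/12}(g_t+1)$, so $g_{t_0}\le n^{-1/2}+2d^{-1/12}$. This proves (10).

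**Divergence.** We show by induction that for all $t\ge t_0$,
$$g_t\le\epsilon,\qquad f_t\le2d^2,\qquad\langle a_t,e_2\rangle>0,\qquad\tau_t+\frac{4f_t}{nd^2}\le\frac{10}n .\tag{11}$$
At time $t_0$ this follows from (7) and (10).

Assume (11) at time $t$. Then $\ell_t\le\epsilon$ and $\tau_t\le\epsilon/d$, so (7) forces $\|\Sigma a_t\|\le2$. Hence $|\langle a_t,e_1\rangle|\le2\epsilon$ and $\langle a_t,e_2\rangle\ge1/2$. Lemma 6.2 now gives
$$g_{t+1}=O(\epsilon^2+\eta)\le\epsilon,\qquad f_{t+1}\le f_t,\qquad\langle a_{t+1},e_2\rangle>0 .$$
Using $\tau\omega\le\omega^2/d+d\tau^2/4$ in (9),
$$\tau_{t+1}-\tau_t\le\frac{\tau_t\omega_t-d\tau_t^2/2}{1+d\tau_t/2}\le\frac{\omega_t^2}d-\frac{d\tau_t^2}8 .$$
By the definition of $\omega_t$, this says
$$\tau_{t+1}+\frac{4f_{t+1}}{nd^2}\le\tau_t+\frac{4f_t}{nd^2}-\frac{d\tau_t^2}8 .$$
This completes the induction. It also shows that $\sum_t\tau_t^2<\infty$, so $\tau_t\to0$ and
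$$\|M_t\|\ge\frac{\sqrt n}{2\tau_t}\to\infty .$$
For every $t\ge1$ we have $\|M_t\|\ge n^{3/2}/20$, whereas $\|M\|\le2\kappa n=o(n^{3/2})$. Hence $\|M_t-M\|\ge\|M\|$. ∎

## 7 Conclusions

For bounded rank and coherence, spectrally initialized ALS becomes a universal completion method at $\Theta(\kappa n^{3/2})$ entries. The approximation of [1] is accurate with far fewer entries, but plain ALS cannot in general turn it into exact recovery. A safeguard such as the clipping in [11] is needed.

Three questions remain. We have not determined the dependence on $r$ and $\mu$. Our condition number exceeds a constant depending on $C$ and $\delta$, and condition numbers near one may have a smaller threshold. Finally, below degree $\exp(K\sqrt{\log n})$ our lower bound covers lifts of $K_{d,d}$ but not all expanders.

## A Proofs of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* As in the proof of [1, Theorem 4.1], Cauchy–Schwarz gives, for unit vectors $x$ and $y$,
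$$x^TEy=\sum_k\Sigma_{kk}(x\circ Ue_k)^TD(y\circ Ve_k)\le\kappa\lambda\nu^2 .$$
Let $\mathcal A=P_\Omega(M)/d=M/n+E$. Since $\sigma_r(M/n)\ge5/6$, Weyl's inequality gives $\sigma_r(\mathcal A)\ge3/4$ and $\sigma_{r+1}(\mathcal A)\le\theta$.

A unit vector in the top left subspace has the form $\mathcal Ay$ with $\|y\|\le4/3$. Since $P_U^\perp\mathcal Ay=P_U^\perp Ey$, the angle bound follows. Orthogonal projection therefore maps this subspace bijectively onto the column space of $U$. The preimage $U+F$ of $U$ has norm at most $\|U\|(1-15^{-2})^{-1/2}\le1.1\sqrt n$. The same argument applies on the right.

The matrix $\mathcal A(V+H)=U\Sigma\bar A+E(V+H)$ is a basis of the left subspace, which gives (4). Its least singular value is at least $\frac34\sqrt{5n/6}$. Hence $U+F=\mathcal A(V+H)T_1$ with $\|T_1\|\le2$. Applying $P_U^\perp$ gives the first equation in (3), and the second is symmetric. ∎

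*Proof of Lemma 4.3.* We have $\|Q\|_F\le\sqrt{6\bar m/5}\le0.055$. Write
$$\tilde X=X(\Sigma+Q)^{-1}=U+\Phi\Sigma^{-1},\qquad\Phi=(\Xi-UQ)(I+\Sigma^{-1}Q)^{-1}.$$
Then $U^T\Phi=0$ and $\|\Phi\|_F\le1.06\|\Xi\|_F$. Part 3 follows from the identity $XY^T-M=\tilde X\Psi^T+\Phi V^T$.

Fix $j\in J$ and let $N=N(j)$. Since $\|U_N\|\le\sqrt{7d/6}$,
$$\|\Phi_N\|_F\le1.3\sqrt d\,(\sqrt{m_j}+\sqrt{\bar m})\le0.13\sqrt d .$$
Both $U_N$ and $U_N\Sigma$ have least singular value at least $\sqrt{5d/6}$. So the least singular values of $\tilde X_N$ and $X_N$ are at least $\sqrt{d/2}$.

Column $j$ of $M$ is $\tilde X\Sigma v_j-\Phi v_j$, and its least squares coefficient in the basis $\tilde X$ is $(\Sigma+Q)y_j$. Thus $\psi_j=-\tilde X_N^+\Phi_Nv_j$, which proves part 1. Expanding the pseudoinverse gives
$$\|\psi_j\|\le\frac{2\nu}d\big(\|U_N^T\Phi_N\|_F+\|\Phi_N\|_F^2\big)\le2\nu\Big\|\frac1d\sum_{i\in N}u_i\phi_i^T\Big\|_F+8\nu(m_j+\bar m).$$
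The matrices $u_i\phi_i^T$ sum to zero over all $i$. By (1), their neighborhood averages have total Frobenius norm at most $\lambda\nu\|\Phi\|_F$. Part 2 follows, because $\sqrt n\,\bar m=\sqrt{\bar m}\,\|\Xi\|_F$. ∎

## B Proof of Claim 5.1

By keeping two columns of $U$, we may assume $r=2$. Averaging over subsets of size $d$ shows that, for every unit vector $x$ and every set $R$ of rows,
$$\sum_{i\in R}\langle u_i,x\rangle^2\ge\tfrac56(|R|-d).$$
Take $x$ uniform on the circle and $R=\{i:\langle u_i,x\rangle^2\le\|u_i\|^2/2\}$. Then $\mathbb E|R|\ge n/2$. The left side has expectation
$$\frac{2n}\pi\int_{\pi/4}^{3\pi/4}\cos^2t\,dt=\Big(\frac12-\frac1\pi\Big)n<\frac5{24}n .$$
Hence $d>n/4$. ∎

## C Proof of Lemma 6.1

Put $\chi=0$ in Case I and $\chi=d^{-1/4}$ in Case II. Note that $\kappa=O_\epsilon(1)$ whenever $\chi\neq0$, and that $\chi^{4/5}\le\theta^{2/5}$.

Write $Z\in\mathcal T(b,x)$ if $Z$ is the sum of a matrix of Frobenius norm at most $b$ and a matrix whose rows have norm at most $x$. We treat a family of $n$ matrices of size $2\times2$ as an $n\times4$ matrix.

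**Step 1: signs.** We first choose $w\in\{\pm1\}^n$ with $\|Gw\|_\infty\le d^{3/4}$. Since $\sum_j\|(Dw)_{N(j)}\|^2\le d\lambda^2n$, some column $*$, with neighborhood $S$, satisfies
$$\kappa\|(Dw)_S\|\le\theta\sqrt d.\tag{12}$$
We then choose $s$, equal to $0$ on $S$ and to $\pm1$ elsewhere, with $\|G^Ts\|_\infty\le d^{3/4}$.

Both choices are possible. With independent signs, each constraint fails with probability at most $2e^{-\sqrt d/2}$ and shares variables with fewer than $d^2$ others. So the Lovász local lemma [7] applies.

For a lift we instead use one independent sign per class, and afterwards set $s$ to zero on $S$. There is then one distinct constraint on $w$ and at most $d^2+1$ on $s$, so a union bound suffices. This choice has $Dw=0$ and $\|D^Ts\|\le\lambda\sqrt d$.

If $d\ge\sqrt n$, then $\kappa\lambda\sqrt n=O_\epsilon(\sqrt d)$. Therefore
$$\kappa\|Dw\|,\ \kappa\|D^Ts\|=O_\epsilon(\sqrt d)\ \text{ in Case I},\qquad\|Dw\|_\infty,\ \|D^Ts\|_\infty\le2\chi\ \text{ in Case II}.\tag{13}$$

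**Step 2: a controlled imbalance.** For $p\in\mathbb R^2$ let
$$\pi(p)=\sqrt2\,(p_2,-p_1)/\max(1,\|p\|).$$
This map is $\sqrt2$-Lipschitz, and $\pi(p)\perp p$. We find $\beta\in\mathbb R^n$ and $z\in\mathbb R^S$ such that
$$\|\beta\|_\infty\le\epsilon\kappa,\qquad\|\beta\|=O(d),\qquad\|(D\beta)_S-z\|\le\epsilon\sqrt d .\tag{14}$$
Let $U^\circ$ have rows $\pi(z_i,1)$ on $S$ and $(1,s_i)$ elsewhere. We also arrange that all the matrices $B_j$ of $U^\circ$ equal $I+o(1)$.

The entries of
$$q(t)=\pi(t,1)\pi(t,1)^T=\frac2{1+t^2}\begin{pmatrix}1&-t\\-t&t^2\end{pmatrix}$$
are 2-Lipschitz. By the intermediate value theorem, there is a constant $\gamma>0$ such that $\mathbb E\,q(t)=I$ for $t\sim\mathcal N(0,\gamma^2)$.

Let $R=\sqrt d\,D_S$. It has norm at most $C$, and its rows have squared norm $1-d/n$. For a parameter $\alpha>0$, let $\Pi$ project onto its right singular vectors with singular value at least $\alpha$. For a standard Gaussian $\varphi\in\mathbb R^n$, put
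$$z=\gamma R\varphi,\qquad\beta^0=\gamma\sqrt d\,\Pi\varphi .$$
Obtain $\beta$ from $\beta^0$ by zeroing the entries of magnitude above $\epsilon\kappa$. We have $\mathbb E\|\beta^0\|^2\le\gamma^2d^2$ and $\mathbb E\|D_S\beta^0-z\|^2\le\gamma^2\alpha^2d$.

Let $c_j=|N(j)\cap S|$. Since $\Pi\preceq\alpha^{-2}R^TR$, the variance of $\beta^0_j$ is at most $\gamma^2\alpha^{-2}(c_j+d^3/n^2)$. By G2, $\sum_jc_j^2\le d^4/n+C^2d^2$. It follows that $\sum_j(c_j+d^3/n^2)^2\le4C^2d^2\kappa^2/\Lambda^2$, and so
$$\mathbb E\|D_S(\beta-\beta^0)\|^2\le\lambda^2\sum_j\frac{\mathbb E(\beta_j^0)^4}{(\epsilon\kappa)^2}\le\frac{12\gamma^4C^4}{\alpha^4\epsilon^2\Lambda^2}\,d .$$
Choose $\alpha$ small and then $\Lambda\ge1/\epsilon$ large, so that $\mathbb E\|D_S\beta-z\|^2\le\epsilon^2d/4$. By Markov's inequality, (14) holds with probability at least $1/2$, with $\|\beta\|\le2\gamma d$.

Each entry of $\sum_{i\in N(j)\cap S}q(z_i)$ is a $2\gamma C\sqrt d$-Lipschitz function of $\varphi$. The sum has mean $c_jI+o(d)$, and at most $d^2$ of these sums are nonempty. By Gaussian concentration, with probability $1-o(1)$ all their entries are within $d^{3/4}$ of their means. The rows outside $S$ contribute $(d-c_j)I+O(d^{3/4})$ by Step 1. We fix an outcome with all these properties.

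**Step 3: the matrix $V$.** Let $V^\circ$ have rows $(1,w_j+\beta_j/\kappa)$. Its Gram matrices $A_i^\circ$ and $\bar A^\circ$ equal $I+O(\epsilon)$. Moreover,
$$A_i^\circ-\bar A^\circ=\sum_jD_{ij}\,v_j^\circ v_j^{\circ T},\qquad v_j^\circ v_j^{\circ T}=\begin{pmatrix}1&w_j\\w_j&1\end{pmatrix}+O(|\beta_j|/\kappa).$$
Define
$$\rho_i=\mathbf 1[i\in S]+\kappa\max\big(\|A_i^\circ-\bar A^\circ\|_F-3\chi,\ 0\big),\qquad m_j^\circ=\frac1d\sum_{i\in N(j)}\rho_i^2 .$$
By (1), (13) and (14), $\|\rho\|=O_\epsilon(\sqrt d)$. Also $\|\rho\|_\infty=O(\kappa)$. Applying (1) again,
$$\|m^\circ\|\le\frac{\|\rho\|^2}{\sqrt n}+\lambda\|\rho\|_\infty\|\rho\|=O_\epsilon(\theta\sqrt d).$$

Let $J=\{j:m_j^\circ\le\sqrt\theta\}$. Its complement contains $*$ and has size $O_\epsilon(\theta d)=o(d)$. Let $V$ agree with $V^\circ$ on $J$, let $v_*=e_2$, and let the remaining rows be zero.

Since $c_j/d\le m_j^\circ$, this proves (b). It also proves (a) for $V$. By (1), the families $\Sigma(A_i-\bar A)$ and $\Sigma(A_i^\circ-\bar A^\circ)$ differ by $O(\theta\sqrt d)$ in total Frobenius norm.

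**Step 4: the initializer.** Let $\mathcal K$ be the set of matrices $U$ that agree with $U^\circ$ outside $S$, have rows of norm at most $\sqrt2$, and satisfy $\|U-U^\circ\|_F\le\sqrt{\epsilon d}$. This set is compact and convex. Every $U\in\mathcal K$ has $B_j=I+O(\sqrt\epsilon)$, so $U\Sigma V^T$ is admissible and Lemma 4.2 applies. The following estimates are uniform on $\mathcal K$.

Row $i$ of $EV$ is $u_i^T\Sigma(A_i-\bar A)$, and row $j$ of $E^TU$ is $v_j^T\Sigma(B_j-\bar B)$. Outside $S$ we have $u_iu_i^T=\left(\begin{smallmatrix}1&s_i\\s_i&1\end{smallmatrix}\right)$, and on $S$ the difference is $O(1)$. So Step 3, (1) and (13) give
$$EV,\ E^TU\in\mathcal T(b_0,x_0),\qquad b_0=O_\epsilon(\sqrt d),\quad x_0=O_\epsilon(\chi).$$
The absolute row and column sums of $E$ are at most $8\kappa$. Those of $P_U^\perp$ and $P_V^\perp$ are at most $6$. Thus (3) shows that
$$F,H\in\mathcal T(b,x)\quad\Longrightarrow\quad F,H\in\mathcal T(2b_0+2\theta b,\ 12x_0+96\kappa x).$$
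Start from $\mathcal T(2\sqrt n,0)$ and apply this $k$ times, to obtain
$$H\in\mathcal T\big(3b_0+2(2\theta)^k\sqrt n,\ (108\kappa)^kx_0\big).$$
In Case I we have $x_0=0$ and take $k$ large. In Case II we take $k=\lceil2\log n/\log d\rceil=o(\log d)$. Then $(2\theta)^k\le n^{-1/2}$ and $(108\kappa)^k=d^{o(1)}$. In both cases $H\in\mathcal T(O_\epsilon(\sqrt d),\chi^{4/5})$.

Row $i$ of the basis $X$ in (4) is $u_i^TP_i$, where
$$P_i=\Sigma+\Big[\Sigma(A_i-\bar A)+\sum_jD_{ij}\Sigma v_jh_j^T\Big]\bar A^{-1}.$$
By (1), the bound $\sum_j|D_{ij}|\le2$ and the last sentence of Step 3,
$$P_i=\Sigma+\Sigma(A_i^\circ-\bar A^\circ)\bar A^{-1}+W_i,\qquad W\in\mathcal T\big(O_\epsilon(\theta\sqrt d),\,O_\epsilon(\chi^{4/5})\big).\tag{15}$$
Row $i$ of $\Xi=X-U\Sigma$ therefore has norm $O(\rho_i+\kappa\chi+\|W_i\|)$. For $j\in J$ this gives $\|\Xi_{N(j)}\|_F=O_\epsilon(\theta^{1/4}\sqrt d)\le\eta\sqrt d$. In Case I it gives $\|\Xi\|_F=O_\epsilon(\sqrt d)$. The bound $\|\Xi\|_F=O(\theta\sqrt n)$ follows from (4). So (c) holds for every $U\in\mathcal K$.

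The first row of $\Sigma(A_i^\circ-\bar A^\circ)$ is $(0,(\kappa Dw+D\beta)_i)$, and the second row is $O(\epsilon)$. Also $\bar A^{-1}=I+O(\epsilon)$, and $\|z\|=O(\sqrt d)$ by (14). Combining (12), (14) and (15),
$$\sum_{i\in S}\Big\|P_i-\begin{pmatrix}\kappa&z_i\\0&1\end{pmatrix}\Big\|_F^2=O(\epsilon^2d).\tag{16}$$

**Step 5: the fixed point.** Map $U\in\mathcal K$ to the matrix $U'$ obtained by replacing each row $i\in S$ with
$$u_i'=\pi(P_ie_2+e_2/n).$$
The singular value gap in Lemma 4.2 makes $H$ continuous in $U$, so this map is continuous. By (16), $\|U'-U^\circ\|_F=O(\epsilon\sqrt d)$. Thus the map sends $\mathcal K$ into itself, and Brouwer's theorem gives a fixed point $U$.

The fixed point is within $O(\epsilon\sqrt d)$ of $U^\circ$, which completes (a). Since $\pi(p)\perp p$, it satisfies $u_i^TP_ie_2=-u_i^Te_2/n$ for all $i\in S$. This is the identity in (d). Finally, (16) shows that $X_Se_1/\kappa$ is within $O(\epsilon\sqrt d)$ of $U_Se_1$. As $U_S^TU_S=d(I+O(\epsilon))$, the matrix $X_S$ has rank two. ∎

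## D Proof of Lemma 6.2

**The row step.** For a row $i$, let $N=N(i)\setminus\{*\}$. Since $\ell\le\epsilon$,
$$\Gamma_i:=Y_N^TY_N=d(I+O(\epsilon)),$$
so the step is well posed. The least squares fit that uses only $N$ is
$$\hat x_i=\Sigma u_i-Y_N^+\Delta_N\Sigma u_i .$$
The rows of $\hat X-U\Sigma$ thus have norm $O(\ell)$, and its Frobenius norm is $O(g\sqrt d)$. The total squared residual of these fits is at most $\sum_i\|\Delta_{N(i)}\Sigma u_i\|^2=O(g^2d^2)$.

For $i\notin S$ we have $x_i=\hat x_i$. For $i\in S$, the vector $x_i$ minimizes
$$(x-\hat x_i)^T\Gamma_i(x-\hat x_i)+\big(\langle x,a\rangle/\tau+M_{i*}\big)^2 .$$
Put
$$b_i=\frac{\langle\hat x_i,a\rangle+\tau M_{i*}}{d(\tau^2+a^T\Gamma_i^{-1}a)}=(1+O(\epsilon))\big(\langle u_i,\Sigma a\rangle+O(\epsilon)\big).$$
Solving the quadratic problem gives
$$x_i=\hat x_i-db_i\Gamma_i^{-1}a,\qquad M_{i*}-\langle x_i,y_*\rangle=d\tau b_i .\tag{17}$$
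Its minimum value is $(1+O(\epsilon))db_i^2$. Summing over $S$ proves (7), because $U_S^TU_S=d(I+O(\epsilon))$ and $\|\Sigma a\|\ge1$.

Now assume $\|\Sigma a\|\le2$ and $\langle a,e_2\rangle>0$. Since $\kappa\ge1/\epsilon$, we have $a=e_2+O(\epsilon)$. Also $b_i=\langle u_i,\Sigma a\rangle+O(\epsilon)=O(1)$. Hence $\Xi=X-U\Sigma$ is the sum of $\hat X-U\Sigma$ and a matrix supported on $S$ with rows of norm $O(1)$. In particular $\|\Xi\|_F=O(\epsilon\sqrt n)$, and
$$\|XY^T\|\ge\|Xy_*\|\ge\frac{\|U\Sigma a\|-\|\Xi\|}\tau\ge\frac{\sqrt n}{2\tau}.$$

**The columns in $J$.** By Lemma 6.1(b), $m_j=O(\ell^2+\eta^2)$ for $j\in J$, and $\bar m$ obeys the same bound. Treating the two parts of $\Xi$ separately, and using (5),
$$\sqrt{\bar m}\,\|\Xi\|_F+\Big(\sum_{j\in J}m_j^2\Big)^{1/2}=O\big((\ell g+\eta)\sqrt d\big),\qquad\lambda\|\Xi\|_F=O\big(\eta(g+1)\sqrt d\big).$$
By Lemma 4.3, these columns have unique solutions. That lemma and (6) give a normal basis satisfying (8), provided $y_*'\ne0$, which we show next.

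**The column $*$.** Let $W$ be the $2\times2$ matrix with columns $e_1/\kappa$ and $y_*$. By (17) and $d\tau\le\epsilon$, every entry of $X_SW-U_S$ is $O(\epsilon)$. Thus $X_SW$ has singular values $(1+O(\epsilon))\sqrt d$. It follows that $W$ is invertible and that this column has a unique solution too.

The increment $y_*'-y_*$ is the least squares fit of the residual $d\tau b$ from (17). Every entry of $b-X_SW\Sigma a$ is $O(\epsilon)$, so
$$y_*'-y_*=d\tau\,W\big(\Sigma a+O(\epsilon)\big)=(1+O(\epsilon))\,d\tau\,y_*+O(d\tau).$$
Consequently $\|y_*'\|\ge(1+d\tau/2)/\tau$, and the direction of $y_*'$ differs from that of $y_*$ by $O(\tau)$.

**Returning to the normal basis.** By Pythagoras and part 1 of Lemma 4.3,
$$f-f'\ge L(X,Y)-L(X,Y')=\sum_j\|X_{N(j)}(y_j'-y_j)\|^2\ge\frac d2\|(Y'-Y)_J\|_F^2 .$$
The normal basis is $Y'T^{-1}$, where
$$T=V_J^+Y'_J=I+V_J^+(Y'-Y)_J .$$
Since $\|V_J^+\|\le\sqrt{2/n}$, we get $\|T-I\|\le\omega$. By (7),
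$$\omega^2\le\frac{4f}{nd}=O\big((1+g^2)d/n\big)=O(\eta^2+\ell^2).$$
Row $*$ of the normal basis is $T^{-T}y_*'$. Its length is at least $\|y_*'\|/(1+\omega)$, and its direction differs from that of $y_*'$ by $O(\omega)$. This proves (9). ∎
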